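# Domains of convexity for hierarchical Bayesian models with generalized gamma hyperpriors: cell decomposition and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear inverse problems with a conditionally Gaussian prior and a generalized gamma hyperprior of exponent $r<1$, the maximum a posteriori (MAP) objective is known to be convex while every variance stays below a fixed bound. This condition excludes sparse vectors with large entries. We study the objective with the variances eliminated, for $r<0$, $\beta>0$ and for $0<r<1$, $r\beta>3/2$. When the squared norm of the scaled forward matrix is below an explicit constant $\mu(r,\beta)$, we determine all open convex sets on which this objective is convex. There is exactly one maximal such set for each signed support with linearly independent columns, and convexity on a full-dimensional polytope can be read off at its vertices. For arbitrary matrices, convex cells persist outside a band of amplitudes, which we show to be optimal for each bound on the norm. The threshold is sharp: for rational hyperparameters and any bound larger than $\mu$ on the squared norm, deciding convexity on a polytope given by its vertices is coNP-hard.

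---

Conditionally Gaussian priors promote sparsity by giving each component of the unknown its own random variance. With a generalized gamma hyperprior on the variances, the MAP estimate can be sought with the iterative alternating sequential (IAS) algorithm. The hyperpriors that favor sparsity most strongly have exponent $r<1$, and for them the objective is in general not convex. It then matters where convexity survives.

Calvetti, Pragliola, Somersalo and Strang [4, Theorem 4.1] proved that the objective is convex where all scaled variances lie below a number $\overline\xi$. In terms of the signal, this region is a cube $\|z\|_\infty<\rho$. Their theorem underlies the hybrid solvers of [3]. It has been extended to certain nonlinear forward maps [10], to jointly sparse vectors [7], and to general sparsifying transforms and unknown noise variance [11], and the invertibility of the Hessian is studied in [16]. The extensions keep an upper bound on every variance, so they do not apply to a reconstruction with even one large entry.

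More is known about minimizers of other non-convex penalties. A strongly convex data term can offset the concavity of a penalty [2], but this needs an injective forward map. Restricted eigenvalue assumptions give uniqueness of sparse or constrained stationary points [12, 18]. Nikolova [14] showed that local minimizers avoid an interval of amplitudes. Chen, Xu and Ye [5] obtained such a gap for $\ell^p$ penalties, together with linear independence of the active columns, and the strict local minimizers of the $\ell^0$ problem are described by independent sets of columns in [15]. We use the second order argument of [5, 14].

Our concern is the shape of the whole set on which the Hessian is positive definite. Its connected components have no evident reason to be convex, and without that, positivity of the Hessian at two points says nothing about the segment between them. For the objective with the variances eliminated, we prove that below an explicit threshold on the norm of the forward matrix all components are convex, and we list them. This replaces the sufficient condition of [4] by a necessary and sufficient one. The cube of [4] lies in one component, and all the others are unbounded. No incoherence, sparsity level or condition on the data is assumed. For $0<r<1$ and a fixed scaled matrix, the norm condition holds whenever $r\beta-3/2$ is positive and small enough, which is the regime used to promote sparsity. Above the threshold our description is partial, and we prove that the corresponding decision problem becomes intractable.

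The closest precedent we know for a domain of convexity described by a convex matrix inequality is the analysis of power networks by Dvijotham, Low and Chertkov [6]. Here the matrix inequality is convex because of a sign condition on a Schwarzian derivative, a tool familiar from one-dimensional dynamics [17]. Hardness of detecting convexity on a region was proved for polynomials on boxes by Ahmadi and Hall [1].

Section 1 recalls the model, and Section 2 analyzes the curvature of the penalty. Section 3 contains the convexity theorems and their consequences for sparsifying transforms and the IAS algorithm. Sharpness is proved in Section 4, and Section 5 gives examples.

## 1. Hierarchical Bayesian model

Let $b=\mathsf A_0x+e$ with $e\sim\mathcal N(0,\mathsf I)$, and let the $x_j\mid\theta_j\sim\mathcal N(0,\theta_j)$ be independent. The variances are independent, with densities proportional to $\theta_j^{r\beta-1}\exp(-(\theta_j/\vartheta_j)^r)$. As in [4], set
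$$z_j=x_j/\vartheta_j^{1/2},\qquad \xi_j=\theta_j/\vartheta_j,\qquad \mathsf A=\mathsf A_0\operatorname{diag}(\vartheta_j^{1/2})\in\mathbb R^{m\times n}.$$
The MAP objective is
$$\Phi(z,\xi)=\frac12\|\mathsf Az-b\|^2+\sum_{j=1}^n\Big(\frac{z_j^2}{2\xi_j}-\eta\log\xi_j+\xi_j^r\Big),\qquad \eta=r\beta-\frac32 .$$
Throughout the paper we assume that
$$0<r<1\ \text{ and }\ \eta>0,\qquad\text{or}\qquad r<0\ \text{ and }\ \beta>0. \tag{1}$$
This is the entire parameter range of [4, Theorem 4.1(b)]. Matrix norms are spectral norms, and $\succeq$, $\succ$ denote the usual order on symmetric matrices.

By [4, Lemma 3.1], the optimal variance for $z_j=t$ is the solution $\xi=\varphi(t)$ of $t^2=2\xi(r\xi^r-\eta)$. The function $\varphi$ is even, increases to infinity on $[0,\infty)$, and satisfies
$$\varphi'(t)=\frac{2t\varphi(t)}{2r^2\varphi(t)^{r+1}+t^2},\qquad \varphi(0)=\xi_0=\Big(\frac\eta r\Big)^{1/r}. \tag{2}$$
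At $\xi_j=\varphi(z_j)$ we have $\partial^2\Phi/\partial\xi_j^2=z_j^2/(2\xi_j^3)+r^2\xi_j^{r-2}>0$, so $\varphi$ is real analytic. The reduced objective is
$$\Psi(z)=\Phi(z,\varphi(z))=\frac12\|\mathsf Az-b\|^2+\sum_{j=1}^n\Pi(z_j),\qquad \Pi'(t)=\frac t{\varphi(t)} .$$
It is analytic, and it is coercive because $\xi^r-\eta\log\xi\to\infty$ as $\xi\to\infty$. Its local minimizers correspond to those of $\Phi$ [4, Lemma 3.3].

Write $f=\Pi''$ and $\mathsf G=\mathsf A^{\mathsf T}\mathsf A$. The Hessian of $\Psi$ is
$$\mathsf H(z)=\mathsf G+\operatorname{diag}(f(z_j)).$$
Let $\lambda(z)$ be its smallest eigenvalue, and put
$$\mathcal C=\{z\in\mathbb R^n:\lambda(z)>0\}.$$
This set does not depend on $b$. Since $\mathsf H(z)$ is the Schur complement of the positive definite $\xi$-block in $\nabla^2\Phi(z,\varphi(z))$, the latter matrix is positive definite exactly when $z\in\mathcal C$.

## 2. The curvature of the penalty: a closer look

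For $t\ge0$ and $\xi=\varphi(t)$, introduce
$$u=\frac{t^2}{2r^2\xi^{r+1}},\qquad w=1-ru=\Big(\frac{\xi_0}{\xi}\Big)^r>0 .$$
As $t$ runs through $[0,\infty)$, the variable $u$ increases through $[0,1/r)$ if $r>0$, and through $[0,\infty)$ if $r<0$. By (2), $t\varphi'/\varphi=2u/(1+u)$. Hence
$$t^2=2r\eta\xi_0\,u\,w^{-1-1/r},\qquad f=\frac1\xi\,\frac{1-u}{1+u}=\frac{w^{1/r}}{\xi_0}\,\frac{1-u}{1+u}. \tag{3}$$
Dots will denote derivatives in $u$, and primes derivatives in $t$. For $u>0$,
$$\dot t=\frac{t(1+u)}{2uw},\qquad \dot f=\frac{w^{1/r-1}\,Q}{\xi_0(1+u)^2},\qquad Q=u^2+2ru-3=u^2-1-2w. \tag{4}$$
The only positive zero of $Q$ is $u_*=\sqrt{r^2+3}-r$. It satisfies $u_*>1$, and $u_*<1/r$ when $r>0$.

Let $\rho<\rho_*$ be the values of $t$ at $u=1$ and $u=u_*$. Then $\varphi(\rho)=(\eta/(r(1-r)))^{1/r}=\overline\xi$, so $\rho$ is the convexity radius of [4]. By (3) and (4), the even function $f$ has the following properties:

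- It is positive for $|t|<\rho$ and negative for $|t|>\rho$, and $f>-1/\varphi$ everywhere.
- It has $f'<0$ on $(0,\rho_*)$ and $f'>0$ on $(\rho_*,\infty)$, and it tends to $0$ at infinity.
- Its minimum is $f(\pm\rho_*)=-\mu$, where
$$\mu=\frac{c_r}{\xi_0},\qquad c_r=(1-ru_*)^{1/r}\,\frac{u_*-1}{u_*+1}. \tag{5}$$

The next inequality is the key to the paper.

**Lemma 2.1.** *If $t>0$, $t\ne\rho_*$ and $f''(t)\ge0$, then*
$$3f''(t)^2-2f'(t)f'''(t)>0 .$$

Proof: Let $\mathcal D=u\,d/du$, and put
$$v=\frac u{1+u},\qquad X=\frac{u^2+3}{Q},\qquad Y=\frac{u-1}{w},\qquad c=2v-\frac6{u^2+3}.$$
Then
$$\mathcal Dv=v-v^2,\qquad \mathcal Dw=w-1,\qquad \mathcal DQ=Q(1+X),\qquad \mathcal DX=X-X^2-\frac6Q .$$
Logarithmic differentiation of (4) gives
$$p:=\frac{u\ddot t}{\dot t}=v-2+\frac{u+3}{2w},\qquad q:=\frac{u\ddot f}{\dot f}=X-2v-Y,$$
and therefore
$$J:=q-p=u\dot t\,\frac{f''}{f'}=X+2-3v-\frac{3u+1}{2w}. \tag{6}$$
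The chain rule for the Schwarzian derivative $f'''/f'-\frac32(f''/f')^2$ yields
$$T:=u^2\dot t^{\,2}\,\frac{3f''^2-2f'f'''}{2f'^2}
=\Big(\mathcal Dp-p-\frac{p^2}2\Big)-\Big(\mathcal Dq-q-\frac{q^2}2\Big)
=J\Big(1+\frac{p+q}2\Big)-\mathcal DJ .$$
Here
$$1+\frac{p+q}2=\frac12\Big(X-v+\frac{5-u}{2w}\Big),\qquad
\mathcal DJ=X-X^2-\frac6Q-3v+3v^2+\frac1{2w}-\frac{3u+1}{2w^2}.$$
Expanding, we obtain
$$T=\frac32X^2-X(Y+c)+2v-\frac32v^2+\frac{u^2-2u+2}{(1+u)w}+\frac{(3u+1)(u-1)}{8w^2}. \tag{7}$$
We show that $T>0$ in three cases.

*Case 1: $u>u_*$.* Here $0<Q<u^2+3$, so $W=X-1>0$. Also $Y>0$ and $c<2$. The last two terms of (7) are at least $Y-2Y/(1+u)$ and $3Y^2/8$, respectively. Hence
$$T\ge(3-c)W+\frac16(3W-Y)^2+\frac32(1-v^2)+\Big(\frac5{24}Y^2-\frac{2Y}{1+u}+\frac6{u^2+3}\Big).$$
The last bracket is at least $\frac6{u^2+3}-\frac{24}{5(1+u)^2}$. This is positive because $u^2+3\le(1+u)^2$ for $u\ge1$.

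*Case 2: $1\le u<u_*$.* Here $X<0$, $Y\ge0$, $c\ge-1/2$ and $1/2\le v<1$. The last two terms of (7) are non-negative, so
$$T\ge\frac32X^2-\frac12|X|+2v-\frac32v^2\ge-\frac1{24}+\frac12>0 .$$

*Case 3: $0<u<1$.* Here $X<0$ and $c>-2/(1+u)$. Since $r<1$, we have $w>1-u$, and so $-1<Y<0$. Therefore
$$\frac32X^2-X(Y+c)\ge-\frac16\Big(|Y|+\frac2{1+u}\Big)^2\ge-\frac{1-u}{w}\Big(\frac16+\frac2{3(1+u)}\Big)-\frac2{3(1+u)^2}.$$
The last term of (7) is at least $-(3u+1)/(8w)$. Collecting terms,
$$24(1+u)^2\,T\ge\frac{1+u}{w}(1-u)(25-19u)+12u^2+48u-16. \tag{8}$$
The right side is positive for $u\ge1/3$.

For $u<1/3$ we use the hypothesis $f''\ge0$. As $f'<0$, it gives $J\le0$. Since $|Q|>2w$, formula (6) implies
$$\frac{2-u}{1+u}\le|X|+\frac{3u+1}{2w}<\frac{u^2+3u+4}{2w},$$
so that
$$\frac{1+u}w>\frac{2(2-u)}{u^2+3u+4}>\frac{15}{23}.$$
The right side of (8) thus exceeds $\frac{15}{23}(25-44u)+48u-16$, which is at least $7/23$. □

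The lemma determines where the reciprocal of the shifted curvature is convex. For $L\ge\mu$, define
$$g_L(t)=\frac1{L+f(t)},$$
omitting the points $t=\pm\rho_*$ when $L=\mu$. The function $g_L$ is positive and even.

**Lemma 2.2.**

*(a) There are numbers $0<\alpha<\rho_*<\omega$ such that $f''>0$ on $(\alpha,\omega)$, and $f''<0$ on $[0,\alpha)\cup(\omega,\infty)$.*

*(b) The function $K=2f'^2/f''-f$ decreases strictly from $+\infty$ to $\mu$ on $(\alpha,\rho_*]$, and increases strictly from $\mu$ to $+\infty$ on $[\rho_*,\omega)$.*

*(c) For $L\ge\mu$, let $\rho_-\le\rho_*\le\rho_+$ be the solutions of $K=L$ in these two intervals. Then $g_L''>0$ on each of the intervals*
$$I_0=(-\rho_-,\rho_-),\qquad I_1=(\rho_+,\infty),\qquad I_{-1}=(-\infty,-\rho_+),$$
*and $g_L''<0$ on the band $\rho_-<|t|<\rho_+$. For $L=\mu$ we have $\rho_\pm=\rho_*$, and the band is empty.*

Proof: Since $\dot f=-3/\xi_0$ at $u=0$ and $u=t^2/(2r\eta\xi_0)+O(t^4)$, we have $f''(0)<0$. Since $Q$ crosses zero at $u_*$ with positive slope, $f''(\rho_*)>0$. The function $f$ is bounded and strictly increasing on $(\rho_*,\infty)$, so it is not convex there. Thus $f''$ has a zero in each of $(0,\rho_*)$ and $(\rho_*,\infty)$.

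At any such zero, Lemma 2.1 gives $f'f'''<0$. Hence $f'''>0$ at every zero in the first interval, and $f'''<0$ at every zero in the second. Each interval therefore contains exactly one zero, which proves (a).

On $(\alpha,\omega)$ we have
$$K'=\frac{f'\,(3f''^2-2f'f''')}{f''^2},$$
which has the sign of $f'$ by Lemma 2.1. Moreover $K(\rho_*)=\mu$, while at $\alpha$ and $\omega$ we have $f''=0$ and $f'\neq0$. This proves (b).

Finally,
$$g_L''=\frac{2f'^2-(L+f)f''}{(L+f)^3}.$$
On $[0,\alpha]\cup[\omega,\infty)$ the numerator is positive, because $f''\le0$ and $f',f''$ have no common zero. On $(\alpha,\omega)$ it equals $f''(K-L)$. Part (c) follows from (b). □

## 3. Convexity

If $\mathsf A$ has a null vector, then $\mathsf H(t,\dots,t)=\mathsf G+f(t)\mathsf I$ has a negative eigenvalue for every $t>\rho$. For underdetermined problems the radius of the cube in [4] therefore cannot be increased, and an improvement must involve sets of a different shape.

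Fix $L\ge\mu$ with $L>\|\mathsf A\|^2$, and take the intervals of Lemma 2.2(c). For a *signed support* $\sigma\in\{-1,0,1\}^n$, define
$$S=\{j:\sigma_j\ne0\},\qquad B_\sigma=I_{\sigma_1}\times\dots\times I_{\sigma_n},\qquad \mathcal C_\sigma=\mathcal C\cap B_\sigma .$$
We call $\mathcal C_\sigma$ a *cell*. We call $\sigma$ *independent* if the columns of $\mathsf A$ indexed by $S$ are linearly independent; this includes $\sigma=0$. For $S\ne\emptyset$, let $s_S$ be the smallest singular value of the matrix formed by these columns.

**Theorem 3.1.** *Assume (1), and let $\mathsf A$ and $b$ be arbitrary.*

*(a) Let $\sigma$ be independent and $0\le\tau<\rho$. Then $z\in\mathcal C$ whenever*
$$|z_j|\le\tau\quad(j\notin S),\qquad \varphi(z_j)\ge\frac{1+\|\mathsf A\|^2/f(\tau)}{s_S^2}\quad(j\in S).$$

*(b) The cell $\mathcal C_\sigma$ is non-empty if and only if $\sigma$ is independent. Non-empty cells with $\sigma\ne0$ are unbounded.*

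*(c) For every $\sigma$ and every $\kappa\ge0$, the set $\{z\in B_\sigma:\lambda(z)\ge\kappa\}$ is convex. Every cell is an open convex set on which $\Psi$ is strictly convex.*

Proof: (a) Let $y\ne0$ have parts $y_S$ and $y_{S^c}$, and put $N(y)=\|\mathsf Ay\|^2+f(\tau)\|y_{S^c}\|^2$. Then
$$y^{\mathsf T}\mathsf H(z)y\ge N(y)+\sum_{j\in S}f(z_j)y_j^2 .$$
This is positive if $y_S=0$. Otherwise, by the Cauchy–Schwarz inequality,
$$s_S^2\|y_S\|^2\le\big(\|\mathsf Ay\|+\|\mathsf A\|\,\|y_{S^c}\|\big)^2\le\Big(1+\frac{\|\mathsf A\|^2}{f(\tau)}\Big)N(y),$$
and positivity follows from $f>-1/\varphi$.

(b) If $\sigma$ is independent, then $t\sigma\in\mathcal C_\sigma$ for all large $t$, by (a). If it is not, choose $y\neq0$ supported in $S$ with $\mathsf Ay=0$. Since $\rho_+>\rho$, we have $y^{\mathsf T}\mathsf H(z)y=\sum_{j\in S}f(z_j)y_j^2<0$ throughout $B_\sigma$.

(c) The matrix $\mathsf M=(L+\kappa)\mathsf I-\mathsf G$ is positive definite, and on $B_\sigma$
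$$\mathsf H(z)-\kappa\mathsf I=\operatorname{diag}\big(1/g_L(z_j)\big)-\mathsf M .$$
Inversion reverses the order of positive definite matrices. Hence $\lambda(z)\ge\kappa$ if and only if
$$\sum_{j=1}^n g_L(z_j)\,y_j^2\le y^{\mathsf T}\mathsf M^{-1}y\qquad\text{for all }y\in\mathbb R^n. \tag{9}$$
By Lemma 2.2(c), the left side is a convex function of $z\in B_\sigma$, so (9) defines a convex set. The cell is open, and it is the increasing union of these sets as $\kappa\downarrow0$. It is therefore convex, and the Hessian of $\Psi$ is positive definite on it. □

The case $\sigma=0$ of part (a) recovers the cube of [4]. When $\|\mathsf A\|^2<\mu$, we may take $L=\mu$. The band then disappears, and the description becomes complete. This is our main result.

**Theorem 3.2.** *Assume (1) and $\|\mathsf A\|^2<\mu$. Take $L=\mu$, and let $b$ be arbitrary.*

*(a) The connected components of $\mathcal C$ are exactly the convex sets $\mathcal C_\sigma$ with $\sigma$ independent. The set $\{z:\mathsf H(z)\succeq0\}$ is the disjoint union of their closures.*

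*(b) The function $\Psi$ is convex on a non-empty open convex set $U$ if and only if $U$ is contained in one cell.*

*(c) Let $Z\subset\mathbb R^n$ have a convex hull with non-empty interior. Then $\Psi$ is convex on $\operatorname{conv}Z$ if and only if $Z$ lies in one box $B_\sigma$ and $\mathsf H(z)\succeq0$ for all $z\in Z$. In that case*
$$\inf_{\operatorname{conv}Z}\lambda=\inf_Z\lambda .$$

*(d) Every local minimizer of $\Psi$, and in particular every MAP estimate, is the unique minimizer of $\Psi$ on the closure of some cell.*

Proof: Suppose that $\mathsf H(z)\succeq0$. Its diagonal entries give $f(z_j)\ge-\mathsf G_{jj}>-\mu$. Thus $|z_j|\ne\rho_*$ for all $j$, and $z$ lies in exactly one of the disjoint open boxes $B_\sigma$. We claim that
$$\overline{\mathcal C_\sigma}=\{z\in B_\sigma:\mathsf H(z)\succeq0\}. \tag{10}$$
The inclusion from left to right follows from continuity and the preceding observation.

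For the converse, move each non-zero coordinate of $z$ slightly in the direction in which $f$ increases. This is possible because $f'$ vanishes only at $0$ and $\pm\rho_*$. We obtain $\tilde z\in B_\sigma$, arbitrarily close to $z$, with $\mathsf H(\tilde z)\succeq\mathsf H(z)\succeq0$. If $y^{\mathsf T}\mathsf H(\tilde z)y=0$, then $y$ vanishes on all coordinates that were moved. Hence
$$0=y^{\mathsf T}\mathsf H(\tilde z)y=\|\mathsf Ay\|^2+f(0)\|y\|^2,$$
and $y=0$. Thus $\tilde z\in\mathcal C_\sigma$, which proves (10). Together with Theorem 3.1, this gives (a).

For (b), suppose that $\Psi$ is convex on $U$. Then $\mathsf H\succeq0$ on $U$. Being connected, $U$ lies in one box, and so in one set $\overline{\mathcal C_\sigma}$. An open convex set is the interior of its closure, so $U\subset\mathcal C_\sigma$. The converse is Theorem 3.1(c).

For (c), convexity of $\Psi$ on a convex set with non-empty interior is equivalent to $\mathsf H\succeq0$ on that set. Necessity again follows from connectedness. Sufficiency and the equality of the infima follow from Theorem 3.1(c) with $\kappa=\inf_Z\lambda$.

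For (d), a local minimizer has $\mathsf H\succeq0$, so it lies in some $\overline{\mathcal C_\sigma}$. Since $\Psi$ is convex on this set, the point minimizes $\Psi$ there. A second minimizer would make $\Psi$ constant on a segment, and hence on a whole line by analyticity. This contradicts coercivity. □

**Remark 3.3.** Let $\theta_j^{\min}=\vartheta_j\xi_0$ be the variance assigned to a vanishing component. By (5), the hypothesis of Theorem 3.2 reads
$$\big\|\mathsf A_0\operatorname{diag}(\theta_j^{\min})\mathsf A_0^{\mathsf T}\big\|<c_r .$$
It asks that the signal generated by the background variances alone be small compared with the noise. For $0<r<1$ and $\mathsf A\ne0$, it is equivalent to $\eta<r\,(c_r/\|\mathsf A\|^2)^r$.

### 3.1. Sparsifying transforms

Suppose that sparsity is imposed on $\mathsf Rx$, as in [11], and that the noise covariance is known. After absorbing the scale parameters in $\mathsf R$, the reduced objective is
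$$\Psi_{\mathsf R}(x)=\frac12\|\mathsf A_0x-b\|^2+\sum_j\Pi\big((\mathsf Rx)_j\big).$$
Let $B^\infty_\sigma$ be defined like $B_\sigma$, with $\alpha,\omega$ in place of $\rho_-,\rho_+$.

**Corollary 3.4.** *For arbitrary $\mathsf A_0$ and $\mathsf R$, the set*
$$\{x:\mathsf Rx\in B_\sigma^\infty,\ \nabla^2\Psi_{\mathsf R}(x)\succ0\}$$
*is convex. If $\sigma=\operatorname{sign}(\mathsf Rx_0)$, it contains $tx_0$ for all large $t$, provided that no $y\ne0$ satisfies both $\mathsf A_0y=0$ and $(\mathsf Ry)_{S^c}=0$.*

Proof: For each $y$, the function
$$x\mapsto y^{\mathsf T}\nabla^2\Psi_{\mathsf R}(x)y=\|\mathsf A_0y\|^2+\sum_jf\big((\mathsf Rx)_j\big)(\mathsf Ry)_j^2$$
is concave on the convex set $\{x:\mathsf Rx\in B^\infty_\sigma\}$, by Lemma 2.2(a). This proves convexity. At $x=tx_0$, as $t\to\infty$, the quadratic form tends to $\|\mathsf A_0y\|^2+f(0)\|(\mathsf Ry)_{S^c}\|^2$, which is positive definite. □

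### 3.2. Stable convexity

The exact IAS iteration is
$$z^{i+1}=\operatorname{argmin}_z\Phi(z,\varphi(z^i)).$$
In [4, Section 4.1] it is asked when the iterates remain in the convexity region. Combining Theorem 3.1 with the standard capture argument for majorization methods, see [8], gives a criterion for every cell.

**Corollary 3.5.** *Let $\mathsf A$ be arbitrary and $\sigma$ independent. Suppose that*
$$z^{i_0}\in\mathcal C_\sigma,\qquad \Psi(z^{i_0})<\min_{\partial\mathcal C_\sigma}\Psi. \tag{11}$$
*Then all later iterates lie in $\mathcal C_\sigma$ and converge at a geometric rate to the only critical point of $\Psi$ in that cell. Conversely, every IAS sequence that converges to a point of $\mathcal C_\sigma$ satisfies (11) for some $i_0$.*

Proof: The set $V=\{z\in\mathcal C_\sigma:\Psi(z)\le\Psi(z^{i_0})\}$ is convex by Theorem 3.1, and compact by (11) and coercivity. Let $z^*$ minimize $\Psi$ on $V$, and let $\kappa=\min_V\lambda>0$. Then $z^*$ minimizes $\Psi$ on the open cell, so it is the unique critical point there.

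On the segment from $z^i$ to $z^{i+1}$ we have $\Psi\le\Phi(\cdot,\varphi(z^i))\le\Psi(z^i)$. If $z^i\in V$, the segment cannot meet $\partial\mathcal C_\sigma$, and so $z^{i+1}\in V$.

The quadratic function $\Phi(\cdot,\varphi(z^i))$ has gradient $\nabla\Psi(z^i)$ at $z^i$. Its Hessian is bounded by $\Lambda=\|\mathsf A\|^2+1/\xi_0$. Using strong convexity on $V$, we get
$$\Psi(z^i)-\Psi(z^{i+1})\ge\frac{\|\nabla\Psi(z^i)\|^2}{2\Lambda}\ge\frac\kappa\Lambda\big(\Psi(z^i)-\Psi(z^*)\big).$$
Since $\frac\kappa2\|z^i-z^*\|^2\le\Psi(z^i)-\Psi(z^*)$, the convergence is geometric.

Conversely, a limit $z^*\in\mathcal C_\sigma$ is a fixed point of the iteration, and hence a critical point. Then $\Psi$ increases strictly along every segment from $z^*$ to $\partial\mathcal C_\sigma$. The minimum in (11) is attained by coercivity, so it exceeds $\Psi(z^*)$, and (11) holds for large $i_0$. □

## 4. Beyond the threshold

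The strict inequality in Theorem 3.2 is needed. For $m=n=1$ and $\mathsf A=\sqrt\mu$, the function $\Psi$ is convex on the whole line, so part (b) fails. We now show that above $\mu$ the convexity of the cells is lost as well, unless the band is removed.

We use matrices with $\mathsf G=L\mathsf I-yy^{\mathsf T}$, where $L>\mu$. For these, $\mathsf H(z)=\operatorname{diag}(1/g_L(z_j))-yy^{\mathsf T}$, and so
$$\mathsf H(z)\succeq0\iff\sum_jy_j^2\,g_L(z_j)\le1, \tag{12}$$
with positive definiteness corresponding to strict inequality.

**Theorem 4.1.** *Let $L>\mu$, $s\in(\rho_-,\rho_+)$ and $t>\rho_+$. For every sufficiently small $d>0$ there is a $3\times3$ matrix with $\|\mathsf A\|^2<L$ for which the points $(s+d,s-d,t)$ and $(s-d,s+d,t)$ belong to $\mathcal C$, while $\mathsf H(s,s,t)$ has a negative eigenvalue. Consequently, Theorem 3.1(c) fails if any of $I_0,I_{\pm1}$ is replaced by a larger open interval.*

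Proof: Choose $L'$ with $K(s)<L'<L$. Then $L'>\mu$, and $g=g_{L'}$ satisfies $g''(s)<0$ by Lemma 2.2. For small $d$ we can therefore choose a number $a$ with
$$g(s+d)+g(s-d)<a<2g(s).$$
Set $y_1^2=y_2^2=\delta$ and $y_3^2=(1-\delta a)/g(t)$. As $\delta\downarrow0$, we have $\|y\|^2\to L'+f(t)<L'$. For small $\delta$ we may thus take $\mathsf A=(L'\mathsf I-yy^{\mathsf T})^{1/2}$, and (12) gives the assertions about the three points. Any larger open interval meets the band or its reflection, and $\mathsf H$ is even in each coordinate, so the last statement follows. □

The next result shows that, unless $\mathrm P=\mathrm{NP}$, the vertex test of Theorem 3.2(c) has no efficient substitute above the threshold. We use the theorem of Motzkin and Straus [13]: for a graph with vertices $1,\dots,N$, edge set $E$ and clique number $k_0$,
$$\max_{x\in\Delta}q(x)=\frac12\Big(1-\frac1{k_0}\Big),\qquad q(x)=\sum_{\{i,j\}\in E}x_ix_j, \tag{13}$$
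where $\Delta$ is the probability simplex in $\mathbb R^N$.

**Theorem 4.2.** *Fix rational $r,\beta$ satisfying (1), and any $L_0>\mu$. The following problem is coNP-hard: given a rational matrix with $\|\mathsf A\|^2<L_0$ and a finite set $Z\subset\mathbb Q^n$ with full-dimensional convex hull, decide whether $\Psi$ is convex on $\operatorname{conv}Z$. This remains true when $\mathsf A$ is square with columns of equal norm and $Z\subset\mathcal C\cap(\rho_*,\infty)^n$.*

Proof: Fix a rational $\ell>0$ with $\mu<L=\ell^2<L_0$, and let $g=g_L$. Fix rational numbers $s_1>\rho_+$ and $s_2\in(\rho_*,\rho_+)$. Then
$$g''(s_1)>0>g''(s_2),\qquad \gamma:=\tfrac12\big(g(s_1)+g(s_2)\big)>1/L .$$
Since $r$ and $\eta$ are rational, the numbers $\varphi(s_i)$ are algebraic. By (2) and (3), so are $\gamma$ and $g''(s_i)$. These fixed numbers can therefore be approximated to any accuracy in polynomial time. Implied constants below depend only on the quantities fixed so far.

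Consider a graph with $E\neq\emptyset$ and an integer $3\le k\le N$. Deciding whether it has a clique of size $k$ is NP-complete [9]. Put
$$q_k=\frac12-\frac14\Big(\frac1{k-1}+\frac1k\Big),\qquad \delta=\frac1{4k(k-1)}<q_k .$$
By (13), $\max_\Delta q\ge q_k+\delta$ if there is such a clique, and $\max_\Delta q\le q_k-\delta$ otherwise.

*The polytope.* Let $\varepsilon=\varepsilon_0\delta/|E|$, where $\varepsilon_0$ is a small rational constant. Choose rational $d_i$ within $\varepsilon$ of $|g''(s_i)|^{-1/2}$. With $n=4|E|$, define an affine map $x\mapsto z(x)\in\mathbb R^n$ by assigning to each edge $\{i,j\}$ the four coordinates
$$s_1\pm\varepsilon d_1(x_i+x_j),\qquad s_2\pm\varepsilon d_2(x_i-x_j).$$
Let $Z$ consist of the images of the vertices of $\Delta$, together with the $n$ points obtained from one of these images by adding $\varepsilon^3$ to a single coordinate.

The set $\operatorname{conv}Z$ is full-dimensional and contains $z(\Delta)$. Each of its points $z$ satisfies $\|z-z(x)\|_\infty\le\varepsilon^3$ for some $x\in\Delta$. For small $\varepsilon_0$, all coordinates exceed $\rho_*$. For such $z$ and $x$, Taylor's formula and the identity $(x_i+x_j)^2-(x_i-x_j)^2=4x_ix_j$ give
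$$\Gamma(z):=\frac1n\sum_{l=1}^ng(z_l)=\gamma+\frac{\varepsilon^2}{|E|}\,q(x)+O(\varepsilon^3). \tag{14}$$

*The matrix.* Let $\mathsf P=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Because $\gamma>1/L$, we can compute a rational $h\in(0,1)$ such that $\nu=L(1-h^2)$ satisfies
$$\frac1\nu=\gamma+\frac{\varepsilon^2}{|E|}\,q_k+O(\varepsilon^3). \tag{15}$$
Take $\mathsf A=\ell\,(\mathsf I-(1-h)\mathsf P)$. Then $\mathsf G=L\mathsf I-\nu\mathsf P$, so $\|\mathsf A\|^2=L$ and all columns have the same norm. The construction takes polynomial time.

*Correctness.* By (12), $\mathsf H(z)\succeq0$ if and only if $\Gamma(z)\le1/\nu$. Choose $\varepsilon_0$ so that the errors in (14) and (15) sum to less than $\varepsilon^2\delta/|E|=\varepsilon^3/\varepsilon_0$. Then $\Gamma(z)-1/\nu$ has the sign of $q(x)-q_k$ whenever $|q(x)-q_k|\ge\delta$.

Since $q$ vanishes at the vertices of $\Delta$, we have $Z\subset\mathcal C$. If there is no clique of size $k$, then $\mathsf H\succ0$ on $\operatorname{conv}Z$. If there is one, then $\mathsf H(z(x))$ has a negative eigenvalue at a maximizer $x$ of $q$. As $\operatorname{conv}Z$ is full-dimensional, $\Psi$ is convex on it exactly when the graph has no clique of size $k$. □

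## 5. Examples

### 5.1. Inverse gamma hyperprior

For $r=-1$, formulas (3) and (5) give
$$f(t)=(2\beta+3)\frac{2-t^2}{(2+t^2)^2},\qquad \rho=\sqrt2,\qquad \rho_*=\sqrt6,\qquad \mu=\frac{2\beta+3}{16}.$$
For rational inputs, the test of Theorem 3.2(c) compares signs, compares each $z_j^2$ with $6$, and checks one rational matrix per vertex for positive semidefiniteness. Hence, for rational $\beta$, deciding convexity on a full-dimensional polytope given by its vertices, over matrices with $\|\mathsf A\|^2<L_0$, takes polynomial time if $L_0\le(2\beta+3)/16$ and is coNP-hard for every larger $L_0$.

As an illustration, take $\beta=3$ and $\mathsf A=\frac{\sqrt3}4[\,1\ \ 1\,]$, so that $\|\mathsf A\|^2=3/8<\mu=9/16$. There are exactly five maximal open convex sets on which $\Psi$ is convex: one around the origin and one along each half-axis. On an axis, with $u=t^2/2$, the condition $\mathsf H\succ0$ reduces to $u^2-23u+26>0$. The central cell therefore meets the axis in $t^2<23-5\sqrt{17}$, and the outer cells meet it in $t^2>23+5\sqrt{17}$.

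### 5.2. The hyperprior with $r=1/2$

Here $\xi_0=4\eta^2$, $c_{1/2}\approx0.016$ and $\rho^2=32\eta^3$. For the value $\eta=10^{-5}$ used in the experiments of [4], the cube has radius $\rho\approx1.8\times10^{-7}$, while $\mu\approx4\times10^7$. Theorem 3.2 then describes the convexity of $\Psi$ on all of $\mathbb R^n$ for every scaled matrix of norm at most $6000$. As $\eta\downarrow0$, the cube shrinks to a point and $\mu$ tends to infinity.

## 6. Conclusions

For all hyperparameters in (1) and $\|\mathsf A\|^2<\mu$, the maximal open domains of convexity of the reduced MAP objective are the cells indexed by independent signed supports. For larger matrices, convex cells remain after an optimal band of amplitudes is removed, while deciding convexity on polytopes that meet the band is coNP-hard.

The threshold is sharp over the class of all matrices of bounded norm, although an individual matrix of larger norm may still have convex components. The analysis treats scalar components and known noise covariance. We have not addressed group sparsity or unknown noise variance.
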